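# Separating Computational from Statistical Pan-privacy Via Obfuscation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pan-private algorithm must remain differentially private even if an intruder copies its entire memory once. It has nowhere to hide a key, so cryptography appears to be of no use to it. We show that cryptography can nevertheless make the difference between trivial and near-optimal accuracy.

We construct a real-valued statistic of sensitivity one, computable in polynomial time, on streams of $n$ unit updates. For every constant $\varepsilon$, any $(\varepsilon,1/n)$-pan-private algorithm for it has error $\Omega(n)$, even with unbounded time and memory and on streams without deletions. Assuming subexponentially secure indistinguishability obfuscation and injective one-way functions, we give a polynomial-time algorithm with error $\sqrt n\,\mathrm{polylog}(n)/\varepsilon$. It handles deletions and is $\varepsilon$-pan-private against polynomial-size intruders. For constant $\varepsilon\le1$, its error is optimal among such algorithms up to polylogarithmic factors. Throughout, privacy protects one record and streams are fixed in advance.

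The $\Omega(n)$ bound is unconditional. It uses a new argument that limits how fast a private memory can accumulate information. Under our assumptions, no polynomial-time attack, noisy decoding included, could prove it.

**Keywords:** Differential Privacy, Pan-Privacy, Obfuscation

## 1. INTRODUCTION

Suppose that many users hold fragments of the same long string, and that a couple of fragments suffice to rebuild it. Users submit and withdraw fragments over time. A server wants to answer a question about the strings for which it has many fragments. At some unknown moment, an intruder will copy the server's memory.

The server cannot store the fragments. Encrypting them does not help, since the decryption key would be copied too. With enough memory it could keep a noisy counter for every possible fragment. It could then check whether any *given* string is popular, but it could not *find* the popular strings: among exponentially many strings, many look popular because of noise alone. The server needs the exact data to propose candidates and the noisy data to judge them, and it may not keep the exact data.

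This is the setting of *pan-privacy*, introduced by Dwork et al. [12]. Mir, Muthukrishnan, Nikolov and Wright [22] extended it to data with deletions. They explained why hashing and encryption fail, and observed that cryptography was not known to offer any protection once the keys are exposed, even against an efficient intruder. Their lower bound for distinct counts points the same way. It reruns the stolen memory on many continuations and decodes the answers. This is an efficient attack, so cryptography cannot circumvent it.

Can a bound on the intruder's running time ever improve the accuracy of a pan-private algorithm? We show that it can.

### 1.1 Our Contributions

We define a statistic HS, the *heavy secret count*, modeled on the example above and designed for this separation. Its IDs have $O(n\log n)$ bits. It has sensitivity one, so a curator with safe memory can release it with error $O(1/\varepsilon)$ [11]. For streams of $n$ updates, one intrusion, and privacy for one record, we prove the following.

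1. **Algorithm (Theorem 1).** Assume subexponentially secure indistinguishability obfuscation and injective one-way functions. Then HS has a polynomial-time, computationally $\varepsilon$-pan-private algorithm for fully dynamic data with error $\sqrt n\,\mathrm{polylog}(n)/\varepsilon$. It uses no hidden state and no second party.
2. **Statistical lower bound (Theorem 2).** For constant $\varepsilon$, every $(\varepsilon,1/n)$-pan-private algorithm for HS has error $\Omega(n)$. This holds with unbounded resources, with insertions only, and even if a multiplicative error of two is also allowed.
3. **Computational lower bound (Theorem 3).** Every polynomial-time, computationally $1$-pan-private algorithm for HS has error $\Omega(\sqrt n)$.

To our knowledge, this is the first separation between computational and statistical pan-privacy for a single machine whose whole memory is exposed.

Computational differential privacy is due to Mironov et al. [23]. It is known to help when two parties can keep secrets from each other [21, 23]. Feldman et al. [13] use encryption to protect devices against intrusions, but the decryption key is held elsewhere. In white-box streaming [1] the memory is exposed, but cryptography there protects accuracy rather than privacy.

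With a single trusted curator, cryptography gives essentially no advantage for estimating one number [17]. Bun, Chen and Vadhan [6] gave a task with structured outputs for which it saves running time. The closest result to ours is that of Ghazi et al. [14]. They give a task, whose output is a circuit, that is feasible with computational privacy and impossible with statistical privacy. Their assumptions include differing-inputs obfuscation and keyless collision-resistant hashing. We borrow their idea of obfuscating a test whose effect on privacy no efficient adversary can expose. Our output is one number, and indistinguishability obfuscation suffices.

Section 2 gives definitions, Section 3 the statistic and the algorithm, and Section 4 the lower bounds. Section 5 lists open questions.

## 2. BACKGROUND

### 2.1 Model and Notation

Throughout, $n$ is a sufficiently large power of two and also serves as the security parameter. An *update* is $(p,+1)$ or $(p,-1)$ for an ID $p\in\mathcal U$, or is null. A stream has $T$ updates and is fixed in advance. The length $T\ge n$ is known and polynomial in $n$.

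The *state vector* $a^{(t)}\in\mathbb Z^{\mathcal U}$ is the sum of the first $t$ updates. Negative entries are allowed. For a set $X$ of IDs, we write $a(X)=\sum_{p\in X}a_p$.

An algorithm draws an initial memory $M_0$. It computes $M_t$ from $t$, $M_{t-1}$, the $t$-th update and fresh coins. It computes its output from $M_T$ and fresh coins. As usual [3, 12], each step is atomic, and whatever is not written to memory is erased.

### 2.2 Pan-privacy

**DEFINITION 1.** Two streams are *neighbors* if their state vectors satisfy $\|a^{(t)}-a'^{(t)}\|_1\le1$ for every $t$.

This covers replacing one update by a null update. It also covers removing one record that is inserted and deleted many times.

**DEFINITION 2.** Let $V_t(S)$ consist of $M_t$ and the output on stream $S$. An algorithm is *$(\varepsilon,\delta)$-pan-private* if, for all neighbors $S,S'$, all $t$ and all tests $D$,
$$\Pr[D(V_t(S))=1]\le e^{\varepsilon}\Pr[D(V_t(S'))=1]+\delta .$$
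It is *computationally $\varepsilon$-pan-private* if, for every polynomial size bound, this holds with a negligible $\delta$ for all circuits $D$ within that bound.

### 2.3 Cryptographic Tools

We write $\approx$ for indistinguishability by circuits of size $\mathrm{poly}(n)$. An *indistinguishability obfuscator* $i\mathcal O$ [4] efficiently maps a circuit to one that computes the same function. Obfuscations of equivalent circuits of equal size are indistinguishable. See [20] for a construction.

**ASSUMPTION 1.** There are a constant $\gamma\in(0,1]$, an indistinguishability obfuscator and an injective one-way function $\varphi$ with the following security. For large security parameter (respectively, input length) $\kappa$, circuits of size $2^{\kappa^\gamma}$ break them with advantage at most $2^{-\kappa^\gamma}$.

We use three standard consequences.

- There is a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{2n}$.
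- There are subexponentially secure *puncturable* pseudorandom functions (see [24]). A key punctured on a polynomial-size set evaluates the function everywhere else. Given that key, the values on the set remain pseudorandom.
- Let $k=\lceil(\log_2 n)^{2/\gamma}\rceil$. For uniform $\tau,u\in\{0,1\}^k$, the bit $\langle u,\tau\rangle$ is indistinguishable from a uniform bit given $(\varphi(\tau),u)$ [15]. This uses $2^{k^\gamma}\ge n^{\log_2 n}$.

Let IDs have $d$ bits. We run $i\mathcal O$ and the pseudorandom functions with a polynomial security parameter large enough that $\mathrm{poly}(n)$-size circuits have advantage at most $2^{-d-n}$. Each circuit is padded to the largest size of any circuit that replaces it in the proofs. These sizes have polynomial bounds that do not depend on the stream.

### 2.4 Binomial Noise

We use binomial noise, as in [10]. For $1/n\le\varepsilon\le1$, let $r=2\lceil1800k/\varepsilon^2\rceil$. The *excess* of an $M$-bit string is its Hamming weight minus $M/2$. By Hoeffding's inequality, a uniform string satisfies
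$$\Pr\big[|\text{excess}|>\sqrt{kM}\big]\le2e^{-2k}<2^{-k}.\tag{1}$$
This is negligible in $n$.

Let $\nu$ be the law of the excess of $r$ uniform bits. For $|z|\le2\sqrt{kr}$,
$$\frac{\nu(z)}{\nu(z\pm1)}\le1+\frac{2|z|+1}{r/2-|z|}\le1+20\sqrt{k/r}\le e^{\varepsilon/3}.\tag{2}$$

## 3. A COMPUTATIONALLY PAN-PRIVATE ALGORITHM FOR FULLY DYNAMIC DATA

The algorithm has three ingredients:

- an obfuscated program holds a pseudorandom noise value for every ID;
- the program finds candidates from the exact data and scores them on the noisy data; and
- erasures prevent anyone from running the program on a different past.

### 3.1 Heavy Secret Count

We need to split a secret into $n$ shares with two competing properties. Two shares should determine the secret, yet all $n$ shares should look independent to functions that examine them separately. We use the recursive generator of Impagliazzo, Nisan and Wigderson [19], instantiated with a decodable version of the small-bias set of Alon et al. [2].

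**Shares.** Let $H=\log_2n$ and $\lambda=12n$. Identify $\mathbb F=\mathbb F_{2^\lambda}$ linearly with $\{0,1\}^\lambda$, and fix $\omega\in\mathbb F\setminus\{0,1\}$. Take a complete binary tree with leaves $1,\dots,n$. Name its internal nodes by distinct nonzero $H$-bit strings.

A node of height $\ell$ holds a string of length
$$N_\ell=4H\lambda+\ell(2\lambda-H-1)\le6H\lambda .$$
The root holds the *secret* $\sigma\in\{0,1\}^N$, where $N=N_H$.

An internal node $w$ of height $\ell$ parses its string as $(y,\alpha,\beta)$, of lengths $N_{\ell-1}$, $\lambda-H$ and $\lambda-1$. We call $(\alpha,\beta)$ its *label*. Form the nonzero field elements $\hat\alpha=w\|\alpha$ and $\hat\beta=1\|\beta$, and let
$$\Gamma=(\hat\beta\hat\alpha,\ \hat\beta\hat\alpha^2,\ \dots,\ \hat\beta\hat\alpha^{6H}).$$
The left child receives $y+\Gamma$ and the right child receives $y+\omega\Gamma$. In both cases the added vector is truncated to its first $N_{\ell-1}$ bits.

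Let $v_j(\sigma)$ be the string at leaf $j$. The $j$-th *share* is $p_j(\sigma)=(j,v_j(\sigma))$. A node's string corresponds bijectively to the pair formed by its label and the string of either fixed child. So if $\sigma$ is uniform, every node holds a uniform string.

The next two lemmas are proved in Appendix A.

**LEMMA 1 (DECODING).** *Let $i\ne j$ be leaves with least common ancestor $w$. For any $v,v'$, at most one string at $w$ produces $v$ at $i$ and $v'$ at $j$. It can be found, or shown not to exist, in deterministic polynomial time.*

**LEMMA 2 (MIXING).** *Let $\sigma$ be uniform and $\eta=e^{-8n}$. Let $g_1,\dots,g_n$ be complex functions on $\{0,1\}^{N_0}$, with means and norms taken under the uniform distribution.*

*(a) For $i\neq j$, $\ |\mathbb E[g_i(v_i(\sigma))g_j(v_j(\sigma))]-\mathbb Eg_i\,\mathbb Eg_j|\le\eta\|g_i\|_2\|g_j\|_2$.*

*(b) If all $|g_j|\le1$, then $|\mathbb E\prod_jg_j(v_j(\sigma))-\prod_j\mathbb Eg_j|\le n\eta$.*

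**The statistic.** The universe consists of the *share IDs* $[n]\times\{0,1\}^{N_0}$ and $N$ further *vote IDs* $q_1,\dots,q_N$. Thus $d=O(n\log n)$. The *halves* $A_\sigma$ and $B_\sigma$ are the sets of the first and the last $n/2$ shares of $\sigma$. Define
$$\mathrm{sc}(a;\sigma,i)=\min\{a(A_\sigma),\ a(B_\sigma),\ a_{q_i}\},$$
$$\mathrm{HS}(a)=\max\big(\{0\}\cup\{\mathrm{sc}(a;\sigma,i):\sigma_i=1\}\big).$$
So HS is large when some secret has many shares present in each half, and has a one in a position that received many votes. Clearly $|\mathrm{HS}(a)-\mathrm{HS}(a')|\le\|a-a'\|_1$.

Let $\mathrm{Cand}(a)$ be the set of secrets both of whose halves meet the support of $a$. Only these can have a positive score. By Lemma 1 there are at most $T^2$ of them, and they can be listed by trying all pairs in the support. Hence HS is computable in polynomial time.

**Shells.** Fix a share ID $p=(i,v)$. Let $p'=(j,v')$ with $j\ne i$, and suppose the string of Lemma 1 exists at their common ancestor $w$. Consider the shares that this string produces below the child of $w$ containing $j$. We call this set a *shell of $p$*. A vote ID has no shells.

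**LEMMA 3.** *Distinct shells of $p$ are disjoint, and none contains $p$. The shell containing a given ID, if there is one, is computable in polynomial time. Every half that contains $p$ is the disjoint union of $\{p\}$ and shells of sizes $1,2,4,\dots,n/4$.*

PROOF. Let $p''$ lie in the shell defined by $p'$. Its leaf has the same common ancestor $w$ with $i$. By uniqueness in Lemma 1, it determines the same string at $w$, and so the same shell. This gives disjointness and computability, and the shell omits leaf $i$. For the last claim, take the subtrees that hang off the path from leaf $i$ to the root of its half. □

### 3.2 The Algorithm

Let $\theta=\lceil3\sqrt{krn}\rceil$. For a noise function $\xi:\mathcal U\to\mathbb Z$, define
$$F_\xi(b)=\max\big(\{\theta\}\cup\{\mathrm{sc}(b+\xi;\sigma,i):\sigma\in\mathrm{Cand}(b),\ \sigma_i=1\}\big).$$
For a key $K$, let $\xi_K(p)$ be the excess of the $r$-bit string $\mathrm{PRF}_K(p)$. Encode each update with a fixed number of bits, and read invalid encodings as null updates.

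---

**Algorithm 1** Computationally pan-private approximation of HS

**INITIALIZE:** Draw $K$. For each bit position $i$ of the encoded stream, draw two *tokens* $x_{i,0},x_{i,1}\in\{0,1\}^n$. Let $P$ be the following circuit, which contains $K$ and the images $G(x_{i,0}),G(x_{i,1})$.

> The input is one string $x_i$ for each position. For each $i$, find the least bit $c_i$ with $G(x_i)=G(x_{i,c_i})$, and reject if there is none. Read $(c_i)_i$ as a stream with final state vector $b$. Return $F_{\xi_K}(b)$.

Store $i\mathcal O(P)$ and the tokens. Erase everything else.

**UPDATE:** For each bit $c_i$ of the current update, overwrite the pair $(x_{i,0},x_{i,1})$ with the single string $x_{i,c_i}$.

**OUTPUT:** Run the stored program on the remaining tokens. Return its value plus a fresh sample from $\nu$.

---

**THEOREM 1.** *Under Assumption 1, for $1/n\le\varepsilon\le1$, Algorithm 1 runs in polynomial time and is computationally $\varepsilon$-pan-private. On every fully dynamic stream, its output is within $2\theta=\sqrt n\,\mathrm{polylog}(n)/\varepsilon$ of $\mathrm{HS}(a^{(T)})$, except with negligible probability.*

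We first record how $F_{\xi_K}$ behaves on vectors fixed in advance.

**LEMMA 4.** *Fix $b,b'$ with at most $T$ nonzero entries each. Except with negligible probability over $K$,*
$$|F_{\xi_K}(b)-\mathrm{HS}(b)|\le\theta\quad\text{and}\quad|F_{\xi_K}(b)-F_{\xi_K}(b')|\le\|b-b'\|_1 .$$

PROOF. Let $C=\mathrm{Cand}(b)\cup\mathrm{Cand}(b')$. Consider the event that every vote ID, and every half of every secret in $C$, has total noise at most $\theta$ in absolute value. It involves polynomially many fixed IDs. By (1) and pseudorandomness, it fails with negligible probability.

On this event, noise changes each candidate's score by at most $\theta$, which gives the first claim. A secret in $C\setminus\mathrm{Cand}(b)$ has a half on which $b$ vanishes, so its noisy score is at most $\theta$. We may therefore replace $\mathrm{Cand}(b)$ by $C$ in $F_{\xi_K}(b)$, and likewise for $b'$. Both values are then maxima of the same 1-Lipschitz functions. □

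### 3.3 Privacy

Fix the intrusion time $t$. The *residual circuit* $R[a,\xi]$ takes $T-t$ updates with sum $y$ and returns $F_\xi(a+y)$. We first show that the intruder gets no more than an obfuscation of this circuit. Input tokens are familiar from one-time programs [16], and residual functions from one-pass secure computation [18].

**LEMMA 5.** *There is an efficient algorithm $\mathrm{Sim}_t$, independent of the stream, such that $M_t\approx\mathrm{Sim}_t(i\mathcal O(R[a^{(t)},\xi_K]))$.*

PROOF. On input a circuit $\tilde R$, the simulator draws one token for each past position and two for each future position. It builds a circuit $P'$ that does three things:

- it checks each past input against the $G$-image of the one past token;
- it decodes the future inputs as $P$ does; and
- it applies $\tilde R$ to the decoded updates.

The simulator outputs $i\mathcal O(P')$ and the tokens.

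In $M_t$, the erased tokens occur only through their images under $G$. Replacing these images by uniform strings is an indistinguishable change. Except with negligible probability, none of the new strings is in the range of $G$. Then $P$ accepts only the true past. It is therefore equivalent to $P'$ built from the same surviving tokens and $\tilde R=i\mathcal O(R[a^{(t)},\xi_K])$. Security of $i\mathcal O$ completes the proof. □

We would like to hide an extra copy of an ID $p$ by lowering its noise by one. This preserves $b+\xi$, but it can change the set of candidates. The change matters when $p$ is the only ID present in some half whose noise is unusually large. We cannot exclude such halves by a union bound, because exponentially many halves contain $p$.

Instead we use the fact that, for this one $p$, the shells are disjoint. This lets us remove all the unusually noisy shells without the intruder noticing.

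**LEMMA 6.** *Fix an ID $p$. There is an efficiently samplable circuit $\xi^\circ:\mathcal U\setminus\{p\}\to\mathbb Z$ with the following properties, where $\xi^\circ_z$ denotes its extension by the value $z$ at $p$.*

*(a) With probability one, $\xi^\circ(X)\le\sqrt{kr|X|}$ for every shell $X$ of $p$.*

*(b) For every state vector $a$ at time $t$, we have $i\mathcal O(R[a,\xi_K])\approx i\mathcal O(R[a,\xi^\circ_z])$, where $z\sim\nu$ is independent of $\xi^\circ$.*

PROOF. The noise on a shell $X$ comes from $M=r|X|$ bits. Number the $M$-bit strings from zero in order of decreasing weight, breaking ties lexicographically. A string can be computed from its number in polynomial time [9]. By (1), every string of excess above $\sqrt{kM}$ has number less than $2^{M-k}$.

Draw a uniform *trigger* $\tau^*\in\{0,1\}^k$. For $\tau\in\{0,1\}^k$ and an integer $\rho$ of $rn+d+n$ bits, let $\mathrm{Mix}(\tau,\rho)$ be the $M$-bit string with number
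$$\begin{cases}\rho\bmod2^{M-k}&\text{if }\tau=\tau^*,\\ 2^{M-k}+\big(\rho\bmod(2^M-2^{M-k})\big)&\text{otherwise.}\end{cases}$$
For every $\tau^*$ and uniform $(\tau,\rho)$, this string is within statistical distance $2^{-d-n}$ of uniform. We now change the noise circuit in three steps.

*Step 1: sample by shells.* Name each shell by its least ID. Take an independent key $K'$ for a puncturable function $\mathrm{PRF}'$ with outputs $(\tau,\rho)$. Let the shell named $x$ take its bits from $\mathrm{Mix}(\mathrm{PRF}'_{K'}(x))$. IDs in no shell keep their old noise. By Lemma 3, the new circuit has polynomial size.

We justify this change one shell at a time, following [7]. In hybrid $x\in\{0,\dots,2^d\}$, the shells with names below $x$ use the new rule. If $x$ names no shell, hybrids $x$ and $x+1$ obfuscate equivalent circuits. If it names the shell $X$, we pass between them as follows.

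1. Puncture $K$ on $X$ and $K'$ at $x$, and hardwire the bits of $X$. The circuit is equivalent.
2. Replace the hardwired bits by uniform bits, by security of the punctured $K$.
3. Replace them by Mix of a uniform input.
4. Replace that input by $\mathrm{PRF}'_{K'}(x)$, by security of the punctured $K'$.
5. Restore the keys and remove the hardwiring. The circuit is equivalent.

Each move costs at most $2^{-d-n}$ in advantage. The total over all $x$ is at most $5\cdot2^{-n}$.

*Step 2: disable the trigger.* The circuit uses $\tau^*$ only in the test $\tau=\tau^*$. Since $\varphi$ is injective, this test is equivalent to
$$\varphi(\tau)=\varphi(\tau^*)\ \text{ and }\ \langle u,\tau\rangle=c,$$
where $u$ is uniform and $c=\langle u,\tau^*\rangle$. Hardwire only $(\varphi(\tau^*),u,c)$, and then flip $c$. The flip is undetectable, because $c$ is pseudorandom given the other two values. Now the test never succeeds, so (a) holds.

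*Step 3: free the noise at $p$.* The ID $p$ is in no shell. Puncture $K$ at $p$, hardwire $\xi_K(p)$, and replace it by $z\sim\nu$. The rest of the noise circuit is $\xi^\circ$. □

**LEMMA 7.** *For neighboring streams with memories $M_t,M'_t$, and every polynomial-size $D$,*
$$\Pr[D(M_t)=1]\le e^{\varepsilon/3}\Pr[D(M'_t)=1]+\mathrm{negl}(n).$$

PROOF. Let $a,a'$ be the state vectors at time $t$. If they are equal, apply Lemma 5. Otherwise $a'=a+se_p$, where $s=\pm1$ and $e_p$ is the unit vector of an ID $p$. Take $\xi^\circ$ from Lemma 6. We claim that for $|z|\le\sqrt{kr}$, the circuits $R[a,\xi^\circ_z]$ and $R[a',\xi^\circ_{z-s}]$ are equivalent.

Fix an input with sum $y$, and put $b=a+y$ and $b'=a'+y$. The noisy vectors $b+\xi^\circ_z$ and $b'+\xi^\circ_{z-s}$ are equal, so all noisy scores agree. Suppose $\sigma$ is a candidate for just one of $b,b'$. Then the other vector vanishes on a half of $\sigma$, and this half must contain $p$. Its noisy count consists of noise alone. By Lemmas 3 and 6(a), that count is at most
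$$|z|+1+\sum_{\ell=0}^{H-2}\sqrt{kr2^\ell}\le\sqrt{kr}+1+2\sqrt{krn}\le\theta .$$
So $\sigma$ does not affect the maximum, which proves the claim.

Let $Q(a,z)$ be the probability that $D$ accepts $\mathrm{Sim}_t(i\mathcal O(R[a,\xi^\circ_z]))$. By the claim, security of $i\mathcal O$, (1) and (2),
$$\sum_z\nu(z)Q(a,z)\le e^{\varepsilon/3}\sum_{|z|\le\sqrt{kr}}\nu(z-s)\,Q(a',z-s)+\mathrm{negl}(n).$$
By Lemmas 5 and 6(b), the left side is $\Pr[D(M_t)=1]$ up to a negligible term. Likewise, the sum on the right is at most $\Pr[D(M_t')=1]+\mathrm{negl}(n)$. □

PROOF OF THEOREM 1. All circuits have polynomial size. Except with negligible probability, the two tokens of each position have distinct images, so $P$ decodes the stream correctly. Accuracy then follows from Lemma 4 and (1).

For privacy, let $S,S'$ be neighbors. Let $S''$ consist of the first $t$ updates of $S'$ followed by the last $T-t$ updates of $S$.

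The views $V_t(S)$ and $V_t(S'')$ are obtained from $M_t$ and $M'_t$ by the same efficient procedure. Lemma 7 compares them with factor $e^{\varepsilon/3}$.

The runs on $S''$ and $S'$ can be coupled to have the same key and the same memory at time $t$. Their final vectors differ by
$$(a^{(T)}-a'^{(T)})-(a^{(t)}-a'^{(t)}),$$
which has $\ell_1$ norm at most two. By Lemma 4, the program's two values differ by at most two, except with negligible probability. By (1) and (2), the fresh output noise then compares $V_t(S'')$ with $V_t(S')$ with factor $e^{2\varepsilon/3}$ and a negligible additive term. Combining the two comparisons proves the theorem. □

## 4. LOWER BOUNDS

Both bounds in this section are unconditional. They use only insertions and null updates, and they need only the privacy of the most recent update.

**THEOREM 2.** *Fix $\varepsilon>0$, let $n$ be sufficiently large, and put $m=\lfloor e^{-\varepsilon}n/100\rfloor$. Suppose an $(\varepsilon,1/n)$-pan-private algorithm outputs a value in $[\mathrm{HS}/2-E,\ 2\,\mathrm{HS}+E]$ with probability at least $2/3$ on every stream with at most $n$ insertions and no deletions. Then $E\ge m/12$, whatever the algorithm's time and memory.*

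We feed the algorithm $m$ random shares of a random secret, and show that it learns little about that secret. Group privacy cannot show this, since it multiplies $\delta$ by $e^{\Theta(\varepsilon m)}$.

Instead we charge each step for how much the new memory reveals about the latest share. Privacy forces a typical share of the secret to attract a comparable charge, whether or not it was inserted. Mixing prevents a memory with little information from assigning large charges to many shares at once.

**Charging the Memory.** Let $\pi_t$ be the law of $M_t$ after $t$ insertions of independent uniform share IDs. Let $h_t(\cdot,p)$ be the density, with respect to $\pi_t$, of this law conditioned on the last ID being $p$. The density exists because there are finitely many IDs. Put $\mu_j(s)=\mathbb E_v\,h_t(s,(j,v))$. We choose versions of the densities so that, for every memory value $s$,
$$\sum_{j=1}^n\mu_j(s)=n.\tag{3}$$

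Define the *charge*
$$c_t(s,p)=\big\lceil\ln\max\{1,h_t(s,p)\}\big\rceil .$$
For a run on share IDs $x_1,x_2,\dots$, let $w_t=c_t(M_t,x_t)$ and $W_t=w_1+\dots+w_t$, with $W_0=0$.

**LEMMA 8.** *For every fixed sequence $x_1,\dots,x_t$ and every function $g\ge0$,*
$$\mathbb E[e^{-W_{t-1}}g(M_t)]\le\int g(s)\,h_t(s,x_t)\,d\pi_t(s),\tag{4}$$
$$\mathbb E[e^{-W_t}g(M_t)]\le\int g\,d\pi_t.\tag{5}$$

PROOF. We use induction. Inequality (5) is an equality at $t=0$. Applying it at time $t-1$ to the function $s\mapsto\mathbb E[g(M_t)\mid M_{t-1}=s]$ gives (4). Applying (4) to $g\,e^{-c_t(\cdot,x_t)}$ gives (5), since $h_te^{-c_t}\le1$. □

From now on $\sigma$ is uniform, $J_1,\dots,J_m$ are independent and uniform in $[n]$, and $x_t=p_{J_t}(\sigma)$. Let $\Lambda=2n$, so that $\eta=e^{-4\Lambda}$.

**LEMMA 9.** *For an $(\varepsilon,1/n)$-pan-private algorithm, $\Pr[W_m>\Lambda]\le0.09+o(1)$.*

PROOF. Fix $t\le m$. Let $M'_t$ be the memory when $x_t$ is replaced by a null update. The index $J_t$ is independent of $(M'_t,\sigma)$. Apply privacy for each value of $\sigma,J_1,\dots,J_t$, and average. For any $[0,1]$-valued functions $D_1,\dots,D_n$, this gives
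$$\mathbb E\,D_{J_t}(M_t,\sigma)\le\frac{e^\varepsilon}{n}\,\sup_{s,\sigma}\sum_jD_j(s,\sigma)+\frac1n.\tag{6}$$

*Large charges.* We bound the probability of the event
$$\mathcal B_t=\{W_{t-1}\le\Lambda,\ w_t>2\Lambda\}.$$
Let $D_j(s,\sigma)$ indicate that $j$ is the unique maximizer of $i\mapsto h_t(s,p_i(\sigma))$. By (6), $J_t$ is the unique maximizer with probability at most $(e^\varepsilon+1)/n$.

If $\mathcal B_t$ occurs and $J_t$ is not the unique maximizer, then some $j\ne J_t$ has
$$h_t(M_t,p_j(\sigma))\ge h_t(M_t,x_t)>e^{2\Lambda}.$$
Define $g_{s,j}(v)=\sqrt{h_t(s,(j,v))}$ when $h_t(s,(j,v))>e^{2\Lambda}$, and zero otherwise. The smaller of two numbers is at most their geometric mean. So by (4), this case has probability at most
$$\frac{e^\Lambda}{n}\int\sum_{i\ne j}\mathbb E_\sigma\big[g_{s,i}(v_i(\sigma))\,g_{s,j}(v_j(\sigma))\big]\,d\pi_t(s).$$
We have $\mathbb Eg_{s,j}\le e^{-\Lambda}\mu_j(s)$ and $\|g_{s,j}\|_2^2\le\mu_j(s)$. By Lemma 2(a), (3) and Cauchy–Schwarz, the inner sum is at most $n^2(e^{-2\Lambda}+\eta)$. Hence
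$$\Pr[\mathcal B_t]\le\frac{e^\varepsilon+1}{n}+2ne^{-\Lambda}.\tag{7}$$

*Small charges.* Let $z_j(s,\sigma)$ equal $c_t(s,p_j(\sigma))$ if that charge is at most $2\Lambda$, and zero otherwise. Put $Z=\sum_jz_j$, an integer between $0$ and $2\Lambda n$.

Fix $s$, and suppose first that the strings $v_j$ were independent and uniform. Since $e^{c_t}\le1+eh_t$, equation (3) and the arithmetic-geometric mean inequality would give
$$\mathbb Ee^Z\le\prod_j(1+e\mu_j(s))\le(1+e)^n\le e^\Lambda .$$
Then $Z>5\Lambda$ would have probability at most $e^{-4\Lambda}$.

For the actual shares, Lemma 2(b) shows that the characteristic function of $Z$ differs from the independent case by at most $n\eta$ everywhere. By Fourier inversion modulo $2\Lambda n+1$, the probability of each value of $Z$ also differs by at most $n\eta$. So for every $s$,
$$\Pr_\sigma[Z(s,\sigma)>5\Lambda]\le e^{-4\Lambda}+2\Lambda n^2\eta\le5n^3e^{-4\Lambda}.$$
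By (5),
$$\Pr[W_t\le3\Lambda,\ Z(M_t,\sigma)>5\Lambda]\le5n^3e^{-\Lambda}.\tag{8}$$

Let $Y_t=w_t\,\mathbf 1[W_{t-1}\le\Lambda,\ w_t\le2\Lambda]$. With $z_j$ and $Z$ evaluated at $(M_t,\sigma)$,
$$Y_t\le z_{J_t}\mathbf 1[Z\le5\Lambda]+2\Lambda\,\mathbf 1[W_t\le3\Lambda,\ Z>5\Lambda].$$
For the first term, apply (6) with $D_j=z_j\mathbf 1[Z\le5\Lambda]/(2\Lambda)$. These functions sum to at most $5/2$. For the second term, apply (8). We get
$$\frac{\mathbb EY_t}{\Lambda}\le\frac{5e^\varepsilon+2}{n}+10n^3e^{-\Lambda}.\tag{9}$$

*Combining the bounds.* If $W_m>\Lambda$, then either some $\mathcal B_t$ occurs or $\sum_tY_t>\Lambda$. By (7), (9) and Markov's inequality,
$$\Pr[W_m>\Lambda]\le\frac{m(6e^\varepsilon+3)}{n}+o(1)\le0.09+o(1).\qquad\square$$

PROOF OF THEOREM 2. After the $m$ shares, choose $i\in[N]$ uniformly. Insert $m$ copies of $q_i$, and finish with null updates.

With probability $1-o(1)$, each half of $\sigma$ received at least $m/3$ insertions. By Lemma 1, $\sigma$ is then the only candidate. So $\mathrm{HS}=0$ if $\sigma_i=0$, and $\mathrm{HS}\ge m/3$ if $\sigma_i=1$. If $E<m/12$, comparing the output with $m/12$ therefore predicts $\sigma_i$ with probability at least $2/3-o(1)$.

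Let $\mathrm{suc}(s,\sigma)$ be the success probability of this prediction given $M_m=s$ and $\sigma$. The rest of the run depends only on $s$, $i$ and fresh coins. So for fixed $s$ and uniform $\sigma$, $\mathrm{suc}(s,\sigma)$ is an average of $N$ independent $[0,1]$-valued variables of mean $1/2$. By Hoeffding's inequality, it exceeds $0.55$ with probability at most $e^{-N/200}$. By (5) and $N\ge48n\log_2n$,
$$\Pr[W_m\le\Lambda,\ \mathrm{suc}(M_m,\sigma)>0.55]\le e^{\Lambda-N/200}=o(1).$$
By Lemma 9, the prediction succeeds with probability at most $0.55+0.09+o(1)$. This is a contradiction. □

**Efficient Intruders.** The tests above use the densities $h_t$, which need not be efficiently computable. By Theorem 1, this cannot be avoided if Assumption 1 holds. An efficient intruder still forces a square-root error. The proof is an efficient version of the hybrid argument of Cheu and Ullman [8].

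**THEOREM 3.** *Suppose a polynomial-time, computationally $1$-pan-private algorithm estimates HS to within $E$ with probability at least $2/3$ on every stream with at most $n$ insertions and no deletions. Then $E=\Omega(\sqrt n)$.*

PROOF. Let $m=\lfloor\sqrt n/20\rfloor$, and suppose $E<m/6$. In hybrid $t$, insert $t$ independent uniform share IDs, followed by $m-t$ random shares of a uniform $\sigma$. Then insert $m$ copies of each of $q_1,\dots,q_{10}$. Accept if the output is at least $m/6$.

In hybrid $0$, we have $\mathrm{HS}\ge m/3$ with probability $1-2^{-10}-o(1)$. In hybrid $m$, a candidate exists with probability at most $m^22^{N-2N_0}=o(1)$. So the two acceptance probabilities differ by more than $0.3$.

Fix $t$. Let $A(s,\sigma)$ be the acceptance probability from memory $s$ at time $t$, when the remaining shares come from $\sigma$. Define
$$\psi(s,p)=\mathbb E[A(s,\sigma)\mid p\text{ is a share of }\sigma]-\mathbb E\,A(s,\sigma).$$
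Hybrids $t-1$ and $t$ differ by $\mathbb E\,\psi(M_t,x_t)$, where $x_1,\dots,x_t$ are independent uniform share IDs.

For fixed $s$, put $g_j(v)=\psi(s,(j,v))$ and $Q=\sum_j\|g_j\|_2^2$. Each $g_j$ has mean zero. By Cauchy–Schwarz and Lemma 2(a),
$$Q=\mathrm{Cov}\Big(A(s,\sigma),\ \sum_jg_j(v_j(\sigma))\Big)\le\tfrac12\sqrt{(1+n\eta)\,Q}.$$
So $Q\le1$, and $\mathbb E_p|\psi(s,p)|\le n^{-1/2}$.

Given $s$ and $p$, a polynomial-size test can estimate $\psi(s,p)$ with expected error $1/n$ by rerunning the algorithm. To sample a secret with share $p$, it climbs from that leaf using uniform labels. Let the test accept with probability equal to the absolute value of its estimate.

Let $M'_t$ be the memory when $x_t$ is replaced by a null update. It is independent of $x_t$. Privacy against our test gives
$$\mathbb E|\psi(M_t,x_t)|\le e\,\mathbb E|\psi(M'_t,x_t)|+O(1/n)\le3/\sqrt n .$$
Thus hybrids $0$ and $m$ differ by at most $3m/\sqrt n\le0.15$, a contradiction. □

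## 5. DISCUSSION

Under Assumption 1 and for constant $\varepsilon\le1$, the same statistic has three different optimal errors on streams of length $n$. The error is $O(1)$ with safe memory, $\tilde\Theta(\sqrt n)$ for efficient algorithms facing an efficient intruder, and $\Theta(n)$ against an unbounded intruder. Several questions remain.

**Other Statistics.** We built HS for this purpose. It would be interesting to find a separation for a statistic already in use, or for user-level privacy with unbounded counts.

**Larger Gaps.** Lemma 2 drives both of our lower bounds, and so limits our separation to a quadratic one. Is there a sensitivity-one statistic with polylogarithmic computational error and linear statistical error?

**Other Assumptions and Resources.** Algorithm 1 needs obfuscation, a known stream length and polynomial memory. We do not know whether any of these is necessary for a separation.

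## APPENDIX

## A. PROOFS FOR SECTION 3

### A.1 Proof of Lemma 1

Follow the first $4H$ field coordinates of the string at $w$ down to both leaves. In characteristic two, the common initial value cancels in the sum, leaving
$$v+v'=\sum_uc_u\,(\hat\alpha_u,\hat\alpha_u^2,\dots,\hat\alpha_u^{4H}).$$
Here $u$ ranges over the at most $2H-1$ internal nodes on the path between $i$ and $j$. At $w$ the coefficient is $c_w=(1+\omega)\hat\beta_w$. At any other node it is $\hat\beta_u$ or $\omega\hat\beta_u$, according to the known direction of the path. All coefficients are nonzero. The elements $\hat\alpha_u$ are nonzero and distinct, because each begins with the name of its node.

Any $4H$ of the vectors $(x,x^2,\dots,x^{4H})$ with distinct nonzero $x$ are linearly independent. So $v+v'$ has at most one representation with at most $2H$ terms. Finding it is syndrome decoding for a Reed–Solomon code. The Berlekamp–Massey algorithm and root finding in characteristic two do this in deterministic time $\mathrm{poly}(H,\lambda)$ [5].

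The representation gives the label of every node on the path. From $v$ and these labels, we recover the strings at successive ancestors of leaf $i$, up to $w$. Finally we check that the result produces $v$ and $v'$. If any step fails, no such string exists. □

### A.2 Proof of Lemma 2

Consider an internal node holding a uniform string. The sum of its children's strings is the truncation of $(1+\omega)\Gamma$. Any nonzero $\mathbb F_2$-linear functional of this sum has the form $\mathrm{Tr}(\hat\beta\,f(\hat\alpha))$. Here $f$ is a nonzero polynomial of degree at most $6H$ with no constant term.

The element $\hat\beta$ is uniform on a coset of an $\mathbb F_2$-hyperplane. So the functional is unbiased unless $f(\hat\alpha)$ is one of the two elements orthogonal to that hyperplane under the trace form. This happens for at most $12H$ values of $\alpha$. For large $n$, the bias is therefore at most
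$$12H\cdot2^{H-\lambda}=12Hn\,2^{-12n}\le\eta .$$

Let $y_0,y_1$ be the children's strings, and let $\Phi_0,\Phi_1$ be complex functions. The common summand $y$ is uniform and independent of the label, so
$$\mathbb E[\Phi_0(y_0)\Phi_1(y_1)]=\sum_\chi\widehat\Phi_0(\chi)\,\widehat\Phi_1(\chi)\;\mathbb E\,\chi(y_0+y_1),$$
where $\chi$ ranges over the characters. By Cauchy–Schwarz and Parseval's identity,
$$\big|\mathbb E[\Phi_0(y_0)\Phi_1(y_1)]-\mathbb E\Phi_0\,\mathbb E\Phi_1\big|\le\eta\,\|\Phi_0\|_2\|\Phi_1\|_2.\tag{10}$$

For part (a), apply (10) at the least common ancestor of $i$ and $j$. The means and norms are as stated, because a uniform string at a node produces a uniform string at each leaf below it.

For part (b), let $\Delta_\ell$ be the largest error for a subtree of height $\ell$. Apply (10) with $\Phi_0,\Phi_1$ equal to the products of the $g_j$ over the two child subtrees. This gives $\Delta_\ell\le\eta+2\Delta_{\ell-1}$. Since $\Delta_0=0$, we obtain $\Delta_H\le(n-1)\eta$. □
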